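\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prescribing the Extremal Functions in Crouzeix's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functions that attain the Crouzeix ratio of a matrix whose eigenvalues lie in the interior of its numerical range. For every such numerical range, the possible sets of extremal functions, modulo unimodular constants and up to homeomorphism, are exactly the nonempty compact polyhedra. We also prove a converse to the representation theorems of Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert. These examples have ratio close to $1$. When the numerical range is a disk, every nonempty real projective algebraic set, and so every closed smooth manifold, occurs for each prescribed ratio in $(1,2)$, whereas ratio $2$ allows only finite sets.
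\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $A$ be a complex $n\times n$ matrix with spectrum $\sigma(A)$, numerical range $W(A)=\{\ip{Ax}{x}:\|x\|=1\}$ and numerical radius $w(A)$. Crouzeix \cite{Cr04} conjectured that
\[
\|p(A)\|\le 2\max_{z\in W(A)}|p(z)|\quad\text{for all }p\in\C[z].
\]
Crouzeix and Palencia \cite{CP17} obtained the constant $1+\sqrt2$, and in 2026 the conjecture was proved by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}. Much less is known about the functions that give the best constant for an individual matrix.

To describe them, let $\Omega$ be a bounded convex domain containing $\sigma(A)$, and fix a conformal map $\phi$ of $\Omega$ onto the unit disk $\D$. Let $H^\infty_1$ be the closed unit ball of $H^\infty(\D)$, with the topology of locally uniform convergence, and set
\[
\psi_\Omega(A):=\max\{\|B(\phi(A))\|:B\in H_1^\infty\}.
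\]
We call a maximizer $B$, and also $f=B\circ\phi$, \emph{extremal}. A nonzero vector on which $f(A)$ attains its norm is an associated \emph{extremal vector}. We write $\cE(A,\Omega)$ for the compact space of extremal functions modulo unimodular constants.

Let $\cM(\Omega)$ be the set of matrices, of all sizes, with $\sigma(A)\subset\Omega=W(A)^\circ$. We call $\Omega$ a \emph{numerical domain} if this set is nonempty. For $A\in\cM(\Omega)$, the number $\psi_\Omega(A)$ is the \emph{Crouzeix ratio} of $A$, and it exceeds $1$ by Lemma~\ref{L:inside} below.

By \cite[Theorem 2.1]{Cr04}, every extremal $B$ is a Blaschke product of degree less than $n$. Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert \cite{BGGRSW} found further restrictions, extending a result of Caldwell, Greenbaum and Li \cite{CGL}. Suppose that $\psi_\Omega(A)>1$ and that $x$ is an extremal unit vector. By \cite[Theorem 4.1]{BGGRSW}, whenever $f=f_1f_2$ with holomorphic factors bounded by $1$,
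\begin{equation}\label{E:orth}
\bigl\langle f_1(A)x,\bigl(\|f(A)\|^2I-f_2(A)^*f_2(A)\bigr)x\bigr\rangle=0.
\end{equation}
By \cite[Theorems 4.5 and 4.6]{BGGRSW}, applied to $(\phi(A),\D)$, there is a rational function $\rho$ with no poles on the unit circle $\T$ such that
\begin{equation}\label{E:rep}
\ip{g(\phi(A))x}{x}=\int_\T g\rho\,dm\quad\text{for all $g$ in the disk algebra},
\end{equation}
where $m$ is normalized arclength, and
\begin{equation}\label{E:rho}
\rho\ge0\text{ on }\T,\qquad \int_\T\rho\,dm=1,\qquad\int_\T B\rho\,dm=0.
\end{equation}
We call $\rho$ the \emph{density} of $x$. The same paper asks which degrees the extremal functions have, and whether these conditions can be used to characterize them \cite[Questions 1.2 and 1.3]{BGGRSW}.

The known examples suggest considerable rigidity. Li \cite{Li} proved that the extremal function is unique, up to a constant, for nonnormal $2\times2$ matrices and for Jordan blocks. {\AA}hag, Czy\.z and Virtanen \cite{ACV} obtained rigidity results for extremal functions and their measures when the ratio is at or near $2$. The closest earlier result to ours is Li's $3\times3$ matrix in $\cM(\D)$ with two extremal functions, $z$ and $z^2$. Our aim is to find out how far the structure theory of \cite{BGGRSW} can be improved for general matrices.

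\subsection{Main Results}

In Section~\ref{S:shift} we show that the representation theorems are best possible for every numerical domain. By Theorem~\ref{T:converse}, any finite list of pairs $(B,\rho)$ satisfying \eqref{E:rho}, with pairwise nonproportional finite Blaschke products $B$, is the full list of extremal functions and densities of some $A\in\cM(\Omega)$. To control the numerical range we prove Theorem~\ref{T:normal}: on a convex domain without corners, almost normal matrices with numerical range in $\overline\Omega$ have $\psi_\Omega$ close to $1$, whatever their size.

Section~\ref{S:top} contains the two main theorems. Theorem~\ref{T:poly} states that, for every numerical domain $\Omega$,
\[
\{\cE(A,\Omega):A\in\cM(\Omega)\}=\{\text{nonempty compact polyhedra}\}
\]
up to homeomorphism. The matrices used here and in Theorem~\ref{T:converse} have ratio close to $1$, so one might hope that rigidity returns for larger ratios. Theorem~\ref{T:ratio} shows that for the disk it returns only at the endpoint. For each $\kappa\in(1,2)$, every nonempty real projective algebraic set is homeomorphic to $\cE(A,\D)$ for some $A\in\cM(\D)$ of ratio exactly $\kappa$. At ratio $2$, the set $\cE(A,\D)$ is finite.

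In Section~\ref{S:count} we fix the size $n$. Every nonempty subset of $\{1,\dots,n-1\}$ is the set of extremal degrees of some $n\times n$ matrix. For $n\ge9$, the largest possible number of isolated extremal functions lies between $2^{n-8}$ and $7^{4n}$. Moreover, on a nonempty open set of matrices, at least $2^{n-8}-1$ nonextremal Blaschke products satisfy \eqref{E:orth}--\eqref{E:rho}. Thus these conditions are far from sufficient.

Most of our examples are direct sums, and we do not control their size in Sections~\ref{S:shift} and~\ref{S:top}. For infinite families we prescribe the topological type and not the functions themselves. We leave the following open.

\begin{question}
Which infinite sets of Blaschke products are equal to $\cE(A,\D)$ for some $A\in\cM(\D)$? Does every nonempty compact polyhedron occur for every ratio in $(1,2)$?
\end{question}

\section{Extremal Functions via Compressions of the Shift}\label{S:shift}

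Our matrices have two summands. One has the required numerical range and a small ratio. The other is similar to a sum of compressed shifts and determines the extremal functions.

\subsection{Almost Normal Matrices}

A \emph{corner} of a convex domain is a boundary point with more than one supporting line.

\begin{theorem}\label{T:normal}
Let $\Omega$ be a bounded convex domain without corners. Let $A_j$ be matrices of arbitrary sizes with $W(A_j)\subset\overline\Omega$, $\sigma(A_j)\subset\Omega$ and $\|A_j^*A_j-A_jA_j^*\|\to0$. Then $\psi_\Omega(A_j)\to1$.
\end{theorem}

The proof localizes the double-layer potential of \cite{DD,CP17}. It also uses an approximate form of the M\"obius variation of \cite{CGL}; compare \cite[Lemma 4.1]{HM}.

\begin{proof}
By \cite{CP17}, $1\le\psi_\Omega(A_j)\le1+\sqrt2$. We pass to subsequences freely. Suppose that $\psi_\Omega(A_j)\to\kappa>1$. Choose extremal functions $f_j$, which are continuous on $\overline\Omega$, and put $F_j=f_j(A_j)$.

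In the $C^*$-algebra of bounded sequences of matrices of these sizes, modulo null sequences, $\mathbf A=(A_j)$ is normal and commutes with $\mathbf F=(F_j)$. By Fuglede's theorem, $\mathbf A$ and $\mathbf F^*\mathbf F$ generate a commutative unital $C^*$-algebra. Take a character with value $\kappa^2$ at $\mathbf F^*\mathbf F$, and let $z_0$ be its value at $\mathbf A$. Then $(\mathbf A-z_0)^*(\mathbf A-z_0)+(\mathbf F^*\mathbf F-\kappa^2)^2$ is not invertible. So there are unit vectors $x_j$ such that, with $y_j=F_jx_j/\kappa$,
\[
(A_j-z_0)x_j\to0,\quad (A_j-z_0)y_j\to0,\quad F_j^*y_j-\kappa x_j\to0,\quad\|y_j\|\to1 .
\]
In particular $z_0\in\overline\Omega$. Let $\beta=\lim\ip{x_j}{y_j}$. For small $a\in\C$, extremality gives
\[
\kappa\ge\limsup_j\Re\ip{(F_j-a)(I-\bar aF_j)^{-1}x_j}{y_j}=\kappa+(\kappa^2-1)\Re(a\beta)+O(|a|^2).
\]
Hence $\beta=0$.

Call a bounded sequence $(h_j)$ in $H^\infty(\Omega)$, with each $h_j$ continuous at $z_0$, \emph{tame} if $h_j(A_j)-h_j(z_0)I$ sends both $(x_j)$ and $(y_j)$ to null sequences. This holds if $|h_j(z)-h_j(z_0)|\le C|z-z_0|$ for all $j$, as we see by factoring out $z-z_0$. By polynomial approximation, it also holds if the $h_j$ are continuous and converge uniformly on $\overline\Omega$. Since $\beta=0$, tame sequences satisfy
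\begin{equation}\label{E:tame}
\ip{h_j(A_j)x_j}{y_j}\to0,\qquad\ip{h_j(A_j)^*x_j}{y_j}\to0 .
\end{equation}
As $\ip{F_jx_j}{y_j}\to\kappa$, the sequence $(f_j)$ is not tame. Therefore $z_0\in\partial\Omega$.

Let $\nu$ be the outer unit normal, and put
\[
\mu(\zeta,A)=\frac1\pi\Re\bigl(\nu(\zeta)(\zeta-A)^{-1}\bigr),\qquad \cK h(z)=\frac1{2\pi i}\int_{\partial\Omega}\frac{h(\zeta)}{\zeta-z}\,d\zeta .
\]
If $A=A_j$, or if $A$ is a scalar in $\Omega$, then $\mu(\zeta,A)\ge0$ by convexity, and
\begin{equation}\label{E:dl}
\int_{\partial\Omega}h(\zeta)\mu(\zeta,A)\,|d\zeta|=(\cK h)(A)+(\cK\bar h)(A)^* .
\end{equation}
In particular the total mass is $2I$.

For $z\in\partial\Omega$, the measure $\mu(\zeta,z)|d\zeta|=\pi^{-1}d\arg(\zeta-z)$ has mass $1$, because $z$ is not a corner. So as $z'\to z$ from inside, $\mu(\zeta,z')|d\zeta|$ converges weak$^*$ to $\mu(\zeta,z)|d\zeta|+\delta_z$. By \eqref{E:dl}, $\cK\bar f_j$ extends continuously to $\overline\Omega$, with boundary values $\int\bar f_j\,\mu(\zeta,z)|d\zeta|$. By Scheff\'e's lemma, $z\mapsto\mu(\cdot,z)$ is continuous from $\partial\Omega$ to $L^1$, so these boundary values are equicontinuous. We may thus assume that $(\cK\bar f_j)$ converges uniformly, and hence is tame.

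Let $\chi:\C\to[0,1]$ be Lipschitz and equal to $1$ near $z_0$. Let $h_j$ be $f_j$, $\bar f_j$ or $1$. The differences $\cK((1-\chi)h_j)-(1-\chi)\cK h_j$ are uniformly bounded on $\Omega$, since their kernel $(\chi(z)-\chi(\zeta))/(\zeta-z)$ is bounded. So the functions $\cK((1-\chi)h_j)$ are uniformly bounded on $\Omega$. They are also holomorphic and uniformly bounded on a fixed disk about $z_0$, and are therefore tame. Now \eqref{E:tame} and \eqref{E:dl} give
\[
\kappa=\lim_j\int\chi f_j\ip{\mu(\zeta,A_j)x_j}{y_j}\,|d\zeta|,
\]
while for both $v_j=x_j$ and $v_j=y_j$,
\[
\lim_j\int\chi\ip{\mu(\zeta,A_j)v_j}{v_j}\,|d\zeta|=2-\int(1-\chi)\mu(\zeta,z_0)\,|d\zeta|=1+\int\chi\,\mu(\zeta,z_0)\,|d\zeta| .
\]
By the Cauchy--Schwarz inequality, $\kappa$ is at most the last expression. Shrinking the support of $\chi$ gives $\kappa\le1$, a contradiction.
\end{proof}

\begin{corollary}\label{C:pad}
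For every numerical domain $\Omega$ and every $\kappa>1$, there is $A'\in\cM(\Omega)$ with $\psi_\Omega(A')<\kappa$.
\end{corollary}

\begin{proof}
Take $A\in\cM(\Omega)$. If $z=\ip{Av}{v}$, with $\|v\|=1$, were a corner, then $\Re(\bar\nu(A-z))v=0$ for two independent directions $\nu$. This would make $z$ an eigenvalue, so $\Omega$ has no corners.

On the $j$-fold tensor power, form the mean-field average
\[
A_j=\frac1j\sum_{i=1}^jI^{\otimes(i-1)}\otimes A\otimes I^{\otimes(j-i)} .
\]
Convexity gives $W(A_j)\subset W(A)$, and the vectors $v^{\otimes j}$ give equality. The eigenvalues of $A_j$ are averages of those of $A$, so $A_j\in\cM(\Omega)$. Finally $\|A_j^*A_j-A_jA_j^*\|\le2\|A\|^2/j$, and Theorem~\ref{T:normal} applies.
\end{proof}

\subsection{A Converse to the Representation Formulas}

\begin{theorem}\label{T:converse}
Let $\Omega$ be a numerical domain and let $B_1,\dots,B_r$ be pairwise nonproportional finite Blaschke products. Let $\rho_1,\dots,\rho_r$ be rational functions with no poles on $\T$ such that each pair $(B_j,\rho_j)$ satisfies \eqref{E:rho}. For every $\kappa>1$ sufficiently close to $1$, there is $A\in\cM(\Omega)$ of ratio $\kappa$ whose extremal functions are exactly the unimodular multiples of $B_1,\dots,B_r$. The extremal vector for $B_j$ is unique up to a scalar, and its density is $\rho_j$.
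\end{theorem}

Every nonconstant $B_j$ is allowed, since $\rho_j$ can be the Poisson kernel at one of its zeros. Note also that densities can vanish at points of $\T$.

For a finite Blaschke product $\Theta$, let $S_\Theta$ be the compression of multiplication by $z$ to $K_\Theta=H^2\ominus\Theta H^2$; see \cite{GMR} for background. By a \emph{model space} we mean a finite sum $\cH=\bigoplus K_{\Theta_i}$, viewed as a space of vector-valued rational functions, with the operator $S=\bigoplus S_{\Theta_i}$. For $g\in H^\infty$ we have $g(S)v=P_\cH(gv)$. The first lemma below abstracts the equality analysis in \cite{Li} and \cite[Theorem 3.9]{BGGRSW}.

\begin{lemma}\label{L:eigen}
Let $\kappa>1$, and let $G$ be an operator on a model space with $\kappa^{-1}I\le G\le\kappa I$. Put
\[
\cX=\ker(G-\kappa^{-1}I),\qquad\cY=\ker(G-\kappa I),\qquad T=G^{1/2}SG^{-1/2}.
\]
Then $\|B(T)x\|\le\kappa\|x\|$ for $B\in H_1^\infty$ and $x\ne0$. Equality holds if and only if $B$ is a finite Blaschke product, $x\in\cX$ and $Bx\in\cY$. For $x\in\cX$ and $g\in H^\infty$, we have $\ip{g(T)x}{x}=\int g|x|^2dm$.
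\end{lemma}

\begin{proof}
With $v=G^{-1/2}x$,
\[
\|B(T)x\|\le\kappa^{1/2}\|P_\cH(Bv)\|\le\kappa^{1/2}\|Bv\|\le\kappa^{1/2}\|v\|\le\kappa\|x\| .
\]
Equality throughout means that $x\in\cX$, that $|B|=1$ almost everywhere on $\T$, and that $Bx\in\cY$. In that case $B$ is rational. The last assertion holds because $x$ is an eigenvector of $G$.
\end{proof}

\begin{lemma}\label{L:inside}
If $T$ is a contractive matrix with $\sigma(T)\subset\D$, then $W(\phi^{-1}(T))\subset\Omega$. In particular, $\|\phi(A)\|>1$ for $A\in\cM(\Omega)$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the function $\rho(\zeta)=2\Re\ip{(I-\bar\zeta T)^{-1}v}{v}-1$ is nonnegative and real analytic on $\T$, with mean $1$. It is thus positive almost everywhere. So $\ip{\phi^{-1}(T)v}{v}=\int\phi^{-1}\rho\,dm$ lies strictly inside every supporting half-plane of $\Omega$.
\end{proof}

For orthogonal subspaces $\cX,\cY$ of a model space, let $\mathcal B(\cX,\cY)$ be the set of finite Blaschke products $B$ with $B\cX\cap\cY\ne\{0\}$. Let $T_\kappa$ be the operator of Lemma~\ref{L:eigen} when $G$ equals $\kappa^{-1}$ on $\cX$, $\kappa$ on $\cY$, and $1$ on $(\cX\oplus\cY)^\perp$.

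\begin{corollary}\label{C:transfer}
Let $\Omega$ be a numerical domain and suppose that $\mathcal B(\cX,\cY)\neq\emptyset$. For $\kappa>1$ sufficiently close to $1$, and $A'$ as in Corollary~\ref{C:pad}, the matrix $A=\phi^{-1}(T_\kappa)\oplus A'$ belongs to $\cM(\Omega)$. Its ratio is $\kappa$, and its set of extremal functions is $\mathcal B(\cX,\cY)$.
\end{corollary}

\begin{proof}
Since $T_\kappa\to S$ as $\kappa\to1$, Lemma~\ref{L:inside} gives $W(\phi^{-1}(T_\kappa))\subset\Omega$ for $\kappa$ near $1$. The rest follows from Lemma~\ref{L:eigen} and $\psi_\Omega(A')<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:converse}]
By the Fej\'er--Riesz theorem, $\rho_j=|x_j|^2$ on $\T$, where $x_j$ is rational with no poles in $\overline\D$. Choose $\Theta_j$ with $x_j,B_jx_j\in K_{\Theta_j}$. In $\bigoplus K_{\Theta_j}$, the subspaces $\cX=\bigoplus\C x_j$ and $\cY=\bigoplus\C B_jx_j$ are orthogonal by \eqref{E:rho}. If $x\in\cX$ has a nonzero $j$th component and $Bx\in\cY$, then $B$ is a multiple of $B_j$, and the other components of $x$ must vanish. Now apply Corollary~\ref{C:transfer} and Lemma~\ref{L:eigen}.
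\end{proof}

\section{Topology of the Set of Extremal Functions}\label{S:top}

To obtain a family of extremal functions $p_t/q_t$, we put the denominators in $\cX$ and the numerators in $\cY$. Taking linear spans could create unwanted quotients. The next lemma prevents this by attaching a tensor power of the parameter. A \emph{form} is a homogeneous polynomial.

\begin{lemma}\label{L:select}
Let $p_t,q_t\in\C[z]$ have coefficients that are forms of degree $N\geq1$ in $t\in\C^{d+1}$, and assume that $p_t,q_t\not\equiv0$ for $t\ne0$. Let $Z\subset\C^{d+1}$ be the common zero set of finitely many forms. The following holds for all sufficiently large $D$. If $B$ is rational and
\[
B\sum_ic_i\,q_{t^i}\otimes(t^i)^{\otimes D}=\sum_ic_i'\,p_{t^i}\otimes(t^i)^{\otimes D}\not\equiv0
\]
for finitely many $t^i\in Z$ and $c_i,c_i'\in\C$, then $B=\lambda p_t/q_t$ for some $t\in Z\setminus\{0\}$ and $\lambda\in\C$.
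\end{lemma}

\begin{proof}
On forms of degree $N+D$, define $L(\Phi)=\sum c_i\Phi(t^i)$ and $L'(\Phi)=\sum c_i'\Phi(t^i)$. Then $L\ne0$, and $B(z)L(q_t(z)\Psi)=L'(p_t(z)\Psi)$ for every form $\Psi$ of degree $D$. For $D\ge N$, it follows that $L$ annihilates the forms of degree $N+D$ in the ideal generated by the equations of $Z$ and by
\[
B(z)q_t(z)p_t(z')-B(z')q_t(z')p_t(z),
\]
where $z,z'$ range over the points that are not poles of $B$. These generators have degree at most some $e$ independent of $B$ and $D$.

Macaulay's theorem says that forms of degree at most $e$ on $\C^{d+1}$ with no common nontrivial zero generate an ideal containing all forms of degree at least $(d+1)e$; see \cite{Laz}. So for $D\ge(d+1)e$ our generators have a common zero $t\ne0$. Then $t\in Z$ and $Bq_t/p_t$ is constant.
\end{proof}

\subsection{General Numerical Domains}

\begin{theorem}\label{T:poly}
Let $\Omega$ be a numerical domain. A topological space is homeomorphic to $\cE(A,\Omega)$ for some $A\in\cM(\Omega)$ if and only if it is homeomorphic to a nonempty finite simplicial complex.
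\end{theorem}

\begin{proof}
\emph{Necessity.} The map $B\mapsto B(\phi(A))$ is injective on extremal functions. Indeed, the average of two with the same image is extremal, hence inner, which forces them to coincide. The image consists of the matrices $B(\phi(A))$ of norm $\psi_\Omega(A)$, where $B$ is a Blaschke product of degree less than $n$. It is compact, and it is semialgebraic by the Tarski--Seidenberg theorem. The map $Y\mapsto Y\otimes\overline Y$ identifies precisely the unimodular multiples of a matrix. So $\cE(A,\Omega)$ is homeomorphic to a compact semialgebraic set, and such sets have finite triangulations \cite[Theorem 9.2.1]{BCR}.

\emph{Sufficiency.} We use barycentric coordinates as the masses of a Clark measure. Let the complex have vertices $1,\dots,d$. Define $Z\subset\C^{d+1}$ by the equation $t_0=t_1+\dots+t_d$ and the equations $\prod_{j\in F}t_j=0$, one for each nonempty $F\subset\{1,\dots,d\}$ that is not a face. The complex is homeomorphic to
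\[
V=\Bigl\{t\in Z:t_j\ge0\text{ for all }j,\ \sum_{j=0}^dt_j=1\Bigr\}.
\]
Fix distinct $\zeta_0,\dots,\zeta_d\in\T$. For $t\ne0$, define nonzero polynomials and their quotient by
\[
a_t=\sum_jt_j\prod_{k\ne j}(1-\bar\zeta_kz),\qquad b_t=\sum_j\bar\zeta_jt_j\prod_{k\ne j}(1-\bar\zeta_kz),\qquad g_t=\frac{b_t}{a_t}.
\]
We have $a_t-zb_t=(\sum t_j)\prod(1-\bar\zeta_kz)$. So $g_t=1/z$ if $\sum t_j=0$. If $t\in Z$ and $\sum t_j=1$, then $t_0=1/2$ and
\begin{equation}\label{E:clark}
\frac1{1-zg_t(z)}=\sum_j\frac{t_j}{1-\bar\zeta_jz},\qquad g_t(\zeta_0)=\bar\zeta_0 .
\end{equation}

For $t\in V$, the sum in \eqref{E:clark} equals $1$ at the origin. Its real part exceeds $1/2$ in $\D$ and equals $1/2$ almost everywhere on $\T$. Hence $g_t$ is a finite Blaschke product.

Conversely, suppose that $\lambda g_t$ is a finite Blaschke product, with $t\in Z\setminus\{0\}$. Then $\sum t_j\ne0$, and we may scale this sum to $1$. Evaluation at $\zeta_0$ gives $|\lambda|=1$, so the sum in \eqref{E:clark} has positive real part in $\D$. Letting $z\to\zeta_j$ along all nontangential directions gives $t_j\ge0$. Thus $t\in V$. By \eqref{E:clark}, distinct points of $V$ give nonproportional functions $g_t$.

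It remains to arrange orthogonality. Let $\omega(z)=z(2z-1)/(2-z)$ and
\[
q_t=(2-z)^d\,a_t\circ\omega,\qquad p_t=z^{2d+1}(2-z)^d\,b_t\circ\omega .
\]
Every point of $\D$ has a nonzero preimage in $\D$ under the Blaschke product $\omega$. Therefore $\lambda p_t/q_t=\lambda z^{2d+1}g_t\circ\omega$ is a finite Blaschke product if and only if $\lambda g_t$ is.

Take $D$ as in Lemma~\ref{L:select}. Let $\cX$ and $\cY$ be the spans of $q_t\otimes t^{\otimes D}$ and of $p_t\otimes t^{\otimes D}$, for $t\in Z$. They lie in a sum of copies of $K_{z^{4d+2}}$, and they are orthogonal because $\deg q_t\le2d$. By Lemma~\ref{L:select} and the above,
\[
\mathcal B(\cX,\cY)=\{\lambda z^{2d+1}g_t\circ\omega:\ t\in V,\ |\lambda|=1\}.
\]
Corollary~\ref{C:transfer} gives $A\in\cM(\Omega)$ with these extremal functions. The resulting continuous bijection $V\to\cE(A,\Omega)$ is a homeomorphism, by compactness.
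\end{proof}

\subsection{The Disk with a Prescribed Ratio}

A \emph{real projective algebraic set} is the common zero set of real forms in a real projective space. Every closed smooth manifold is diffeomorphic to one, by the projective form of the Nash--Tognoli theorem \cite{King}.

\begin{theorem}\label{T:ratio}
\emph{(i)} Let $1<\kappa<2$, and let $V$ be a nonempty real projective algebraic set. There is $A\in\cM(\D)$ of ratio $\kappa$ such that $\cE(A,\D)$ is homeomorphic to $V$. All its extremal functions have the same degree.

\emph{(ii)} If an $n\times n$ matrix $A\in\cM(\D)$ has ratio $2$, then $\cE(A,\D)$ has at most $n$ points.
\end{theorem}

In part (i) we can no longer obtain $w(T)\le1$ by taking $G$ close to $I$. Instead we construct a suitable $G$ separately at each complex point of the variety, and then glue.

We first normalize $V$. Map $[x]\in V$ to $t=(\operatorname{tr}M,\delta M)$, where $M=xx^{\mathsf T}$ and $\delta>0$ is small. The image is cut out among real symmetric $M$ by $M^2=(\operatorname{tr}M)M$ and by the squares of the equations of $V$, which are forms in $M$. Combining equations into a sum of squares, we may therefore assume that $V$ is the real zero set of a single real form $R(t_0,\dots,t_d)$, and that its points satisfy
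\begin{equation}\label{E:small}
|t_1|+\dots+|t_d|<|t_0|/2 .
\end{equation}

Let $Z$ be the zero set of $R$ in $\C^{d+1}$, and let $\Sigma$ be the unit sphere of $\C^{d+1}$. With $n_j=2^{j+1}-2$ and a large integer $N$, put
\[
a_t=\sum_{j=0}^dt_jz^{n_j},\qquad b_t=z^{n_d}a_t(1/z),\qquad q_t=a_t^N,\qquad p_t=z^{2N^4+1}b_t^N .
\]
Then $q_t$ is even, $p_t$ is odd, and both belong to the space $\mathcal P_\ell$ of polynomials of degree at most $\ell=2N^4+1+Nn_d$. For real $t$ satisfying \eqref{E:small}, $p_t/q_t$ is a Blaschke product of degree $\ell$, whose poles determine $t$ up to a scalar.

The differences $n_j-n_k$ with $j\ne k$ are distinct. If $|a_t|^2$ and $|b_t|^2$ are proportional on $\T$, comparison of Fourier coefficients therefore shows that every $t_j\bar t_k$ is real. So
\begin{equation}\label{E:real}
|b_t/a_t|\text{ is constant on $\T$ only if $t$ is a multiple of a real vector.}
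\end{equation}
The next lemma provides the local pieces. Its proof is in the appendix.

\begin{lemma}\label{L:local}
Fix $\kappa\in(1,2)$. There is $c>0$ such that the following holds for all large $N$ and all $t\in Z\cap\Sigma$. There are a finite Blaschke product $\Theta$, an even rational function $u\not\equiv0$ with $u\mathcal P_\ell\subset K_\Theta$, and an operator $G$ on $K_\Theta$ with $\kappa^{-1}I\le G\le\kappa I$, such that
\begin{equation}\label{E:margin}
|\ip{GS_\Theta v}{v}|\le\ip{Gv}{v}-cN^{-8}\|v\|^2\quad\text{for all }v\in K_\Theta,
\end{equation}
and such that $x=uq_t$ and $y=up_t$ satisfy
\begin{equation}\label{E:approx}
\ip{Gx}{x}<(\kappa^{-1}+e^{-cN})\|x\|^2,\qquad\ip{G^{-1}y}{y}<(\kappa^{-1}+e^{-cN})\|y\|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:ratio}(i)]
Fix a large $N$ and put $\epsilon=e^{-cN}$. With $(\Theta,u,G)$ fixed, \eqref{E:approx} persists when $t$ moves slightly in $\Sigma$. By compactness, we can assign to each $s\in\Sigma$ a triple $(\Theta_s,u_s,G_s)$ from Lemma~\ref{L:local}, with two properties. The triple is constant on each cell of a finite Borel partition $\Sigma=\bigcup U_i$. For all $s$ in a neighborhood $U$ of $Z\cap\Sigma$, the vectors $u_sq_s$ and $u_sp_s$ satisfy \eqref{E:approx}.

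Give $\Sigma$ its invariant probability measure. Let $\mathcal F_i\subset L^2(U_i)$ be the finite-dimensional span of the functions $s\mapsto\ip{t}{s}^D$, for $t\in\C^{d+1}$. Consider the model space $\cH=\bigoplus_iK_{\Theta_i}\otimes\mathcal F_i$. The operator $G=\bigoplus G_i\otimes I$ satisfies \eqref{E:margin} on $\cH$. Define
\[
\cX=\operatorname{span}\{u_s(z)q_t(z)\ip ts^D:t\in Z\},\qquad\cY=\operatorname{span}\{u_s(z)p_t(z)\ip ts^D:t\in Z\},
\]
whose elements are functions of $(z,s)$. These spaces are orthogonal by parity in $z$.

We claim that, for all large $D$,
\begin{equation}\label{E:claim}
\ip{Gx}{x}\le(\kappa^{-1}+2\epsilon)\|x\|^2\ \text{ on }\cX,\qquad\ip{G^{-1}y}{y}\le(\kappa^{-1}+2\epsilon)\|y\|^2\ \text{ on }\cY .
\end{equation}
The argument is the one behind the quantum de Finetti theorem of \cite{CKMR}. Let $x=u_s\sum c_iq_{t^i}\ip{t^i}{s}^D$, with $t^i\in Z$, and put
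\[
\tau=\sum c_i(t^i)^{\otimes(N+D)},\qquad F_k(s)=\sum c_i\ip{t^i}{s}^{N+D-k}(t^i)^{\otimes k}.
\]
By Schur's lemma, $\int_\Sigma s^{\otimes j}(s^{\otimes j})^*ds$ is the projection onto the symmetric tensors, divided by $\binom{j+d}{d}$. Hence $\|F_k\|_{L^2}^2=\|\tau\|^2/\binom{N+D-k+d}{d}$. Since $\ip{F_k(s)}{s^{\otimes k}}=F_0(s)$, Pythagoras' theorem gives, for fixed $k$,
\begin{equation}\label{E:finetti}
\|F_k-F_0\,s^{\otimes k}\|_{L^2}=o(1)\|F_0\|_{L^2}\qquad(D\to\infty),
\end{equation}
uniformly in the $c_i$ and $t^i$.

Apply \eqref{E:finetti} with $k=N$, together with the linear map $t^{\otimes N}\mapsto q_t$. This yields $\|x-F_0u_sq_s\|=o(1)\|F_0\|$. Next apply it with $k=\deg R$ and the functional $t^{\otimes k}\mapsto R(t)$, which annihilates $F_k(s)$. This yields $\|RF_0\|=o(1)\|F_0\|$. As $|R|$ is bounded below off $U$, we get $\int_{\Sigma\setminus U}|F_0|^2=o(1)\|F_0\|^2$. Finally, $\|u_sq_s\|$ is bounded above and away from zero, independently of $s$ and $D$. Integrating \eqref{E:approx} against $|F_0|^2$ over $U$ now proves the first half of \eqref{E:claim}. The second half is proved in the same way.

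Both $G-\kappa^{-1}I$ and $G^{-1}-\kappa^{-1}I$ lie between $0$ and $2I$. So \eqref{E:claim} shows that $(G-\kappa^{-1}I)|_\cX$ and $(G-\kappa I)|_\cY$ have norm $O(\sqrt\epsilon)$, with an absolute constant. Let $G^\perp$ be the compression of $G$ to $(\cX\oplus\cY)^\perp$, and put
\[
\widetilde G=\kappa^{-1}I_\cX\oplus\kappa I_\cY\oplus\bigl((1-\epsilon)G^\perp+\epsilon I\bigr).
\]
Then $\|\widetilde G-G\|=O(\sqrt\epsilon)$, and the extreme eigenspaces of $\widetilde G$ are exactly $\cX$ and $\cY$. If $N$ was chosen large enough, this error is less than $cN^{-8}/2$. So \eqref{E:margin} gives $|\ip{\widetilde GSv}{v}|\le\ip{\widetilde Gv}{v}$ for all $v$. In other words, $T=\widetilde G^{1/2}S\widetilde G^{-1/2}$ has $w(T)\le1$.

Take $D$ large enough for Lemma~\ref{L:select} as well. If $B\in\mathcal B(\cX,\cY)$, we can cancel $u_s$ and apply that lemma to get $B=\lambda p_t/q_t$ with $t\in Z\setminus\{0\}$. By \eqref{E:real}, $t$ represents a point of $V$. Conversely, every point of $V$ gives an element of $\mathcal B(\cX,\cY)$. By Lemma~\ref{L:eigen}, the matrix $A=T\oplus A'$, with $A'$ from Corollary~\ref{C:pad}, has the required properties.
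\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ratio}(ii)]
Since $w(A)\le1$, Berger's theorem \cite{Ber} provides a unitary $U$ on a larger space with $A^k=2PU^k|_{\C^n}$ for $k\ge1$, where $P$ projects onto $\C^n$. Let $B$ be extremal, and choose unit vectors with $B(A)x=2y$ and $B(A)^*y=2x$. We have $\ip xy=0$ by \eqref{E:rep} and \eqref{E:rho}. Since $B(A)+B(0)I=2PB(U)|_{\C^n}$, it follows that $\ip{B(U)x}{y}=1$, so $B(U)x=y$. Hence
\[
2Ay=AB(A)x=2PUB(U)x=Ay .
\]
Thus $Ay=0$, and similarly $A^*x=0$.

Now take two such triples $(B_j,x_j,y_j)$. For $k\ne0$ we have $\ip{U^kx_1}{x_2}=\ip{U^ky_1}{y_2}=0$. So the corresponding spectral measures of $U$ are $\ip{x_1}{x_2}m$ and $\ip{y_1}{y_2}m$. It follows that $B_1\overline{B_2}\ip{x_1}{x_2}=\ip{y_1}{y_2}$ on $\T$. Nonproportional extremal functions therefore have orthogonal extremal vectors.
\end{proof}

\section{Degrees and Number of Extremal Functions}\label{S:count}

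We turn to matrices of a given size, beginning with the possible sets of degrees.

\begin{example}
Let $\emptyset\ne J\subset\{1,\dots,n-1\}$. In $K_{z^n}$ take $\cX=\C1$ and $\cY=\operatorname{span}\{z^j:j\in J\}$. Then $T_\kappa$ is a weighted shift, so its numerical range is a disk about $0$. The radius is less than $1$ at $\kappa=1$ and tends to infinity with $\kappa$. Hence $T_\kappa\in\cM(\D)$ for some $\kappa>1$. A polynomial Blaschke product is a monomial, so by Lemma~\ref{L:eigen} the extremal functions are exactly the $\lambda z^j$ with $j\in J$ and $|\lambda|=1$. Li's example is the case $n=3$, $J=\{1,2\}$.
\end{example}

\begin{theorem}\label{T:count}
Let $n\ge9$.

\emph{(i)} For every $n\times n$ matrix $A\in\cM(\Omega)$, the space $\cE(A,\Omega)$ has at most $7^{4n}$ isolated points. For some $n\times n$ matrix in $\cM(\D)$ of ratio $\sqrt2$, it consists of exactly $2^{n-8}$ points.

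\emph{(ii)} There is a nonempty open set of $n\times n$ matrices $A$ with $\sigma(A)\subset\Omega:=W(A)^\circ$ and the following property. At least $2^{n-8}-1$ pairwise nonproportional Blaschke products $B$ of degree less than $n$ have $1<\|B(\phi(A))\|<\psi_\Omega(A)$, and yet satisfy \eqref{E:orth}--\eqref{E:rho} for every unit vector on which $B(\phi(A))$ attains its norm.
\end{theorem}

\begin{proof}
(i) Put $T=\phi(A)$ and $\kappa=\psi_\Omega(A)$. For a monic polynomial $p$ of degree $k<n$, let $p^\#(z)=z^k\overline{p(1/\bar z)}$. The equations $\|v\|^2=1$ and $\|p(T)v\|^2=\kappa^2\|p^\#(T)v\|^2$ have degree at most $4$ in the $2k+2n$ real coordinates of $(p,v)$. By Milnor's bound \cite{Mil}, their solution set has at most $4\cdot7^{2k+2n-1}$ components. If $p/p^\#$ is an isolated extremal function of degree $k$, the solutions with that $p$ form a nonempty open and closed subset. Summing over $k$ gives the upper bound.

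For the example, let $B_0$ be a Blaschke product with $n-8$ distinct nonzero zeros, and let $\Theta=z^2B_0$. In $K_\Theta$ take $\cX=\C1$, $\cY=\cX^\perp$ and $T=T_{\sqrt2}$. The inner functions in $K_\Theta$ are the divisors of $zB_0$. So $\mathcal B(\cX,\cY)$ consists of the functions $zB_1$ with $B_1$ dividing $B_0$. Up to constants, there are $2^{n-8}$ of them. For $\alpha\in\C$ and $v\in\cY$,
\[
|\ip{T(\alpha+v)}{\alpha+v}|=|\ip{S(\sqrt2\alpha+v)}{v}|\le\tfrac12\bigl(2|\alpha|^2+\|v\|^2\bigr)+\tfrac12\|v\|^2=\|\alpha+v\|^2 .
\]
Equality forces $\alpha=0$, and then $v=0$ because $w(S)<1$. So $w(T)<1$.

Let $A'$ be the $6\times6$ weighted shift with weights $1,1,\frac43,1,1$. Its real part fixes the positive vector $(1,2,3,3,2,1)$, so $W(A')=\overline\D$. A diagonal similarity to the Jordan block gives $\psi_\D(A')\le\frac43<\sqrt2$. Thus $A_0=T\oplus A'$ is the required matrix.

(ii) For $A$ near $A_0$, let $\phi_A:W(A)^\circ\to\D$ be conformal with $\phi_A(0)=0$ and $\phi_A'(0)>0$. By Carath\'eodory's kernel theorem, $\Phi(A,B)=\|B(\phi_A(A))\|$ is jointly continuous. In the compact space $H_1^\infty$, choose disjoint closed neighborhoods $U_j$ of the $2^{n-8}$ classes of extremal functions of $A_0$. Take them invariant under unimodular multiples, with $z\in U_1$. For $A$ in an open neighborhood $\mathcal U$ of $A_0$, the maximum of $\Phi(A,\cdot)$ on each $U_j$ exceeds $1$ and is attained at an interior point $B_j$.

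In the definition of $T$, add to $G$ a small positive multiple of the projection onto $\C z$. This gives a matrix $A_1\in\mathcal U\cap\cM(\D)$. By Lemma~\ref{L:eigen}, applied after rescaling $G$, its only extremal functions are multiples of $z$. So for all $A$ near $A_1$, the $B_j$ with $j\ne1$ are local maximizers that are not extremal.

Let $\Theta_A$ be the Blaschke product whose zeros are the eigenvalues of $\phi_A(A)$. Suppose that $B_j$ is not a Blaschke product of degree less than $n$. Then $\|B_j(S_{\Theta_A})\|<1$ by \cite[Theorem 3.1]{BGGRSW}. Sarason's theorem \cite{Sar} then gives $\widetilde B\in H_1^\infty$ and $\delta>0$ with $\widetilde B(\phi_A(A))=(1+\delta)B_j(\phi_A(A))$. Moving from $B_j$ towards $\widetilde B$ increases $\Phi$, which is impossible.

Finally, the proofs of \eqref{E:orth}--\eqref{E:rho} in \cite{BGGRSW} use extremality only to compare $f$ with $f_2(f_1-a)/(1-\bar af_1)$ as $a\to0$, and with $e^{-\delta h}f$, for bounded $h$ with $\Re h\ge0$, as $\delta\to0^+$. These functions converge uniformly to $f$, so the same proofs apply to local maximizers.
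\end{proof}

\section{Appendix}

Here we prove Lemma~\ref{L:local}. Positive constants $c,C$ may depend on $\kappa$ and $R$, but not on $N$ or $t$. We first describe the operators to be used. They are built on the pattern of the Crabb matrix \cite[Theorem 3.9]{BGGRSW}, with one weight at each end.

Let $z^2$ divide $\Theta$, and write $S=S_\Theta$. The vectors $e_0=1$ and $e_1=\Theta/z$ are orthonormal in $K_\Theta$, and $S^*e_0=Se_1=0$. Let $E_0,E_1$ be the projections onto them. Let $O$ be an outer function such that $h=|O|^2$ satisfies $\kappa^{-1}\le h\le\kappa$ on $\T$. For $0\le\gamma\le1-\kappa^{-1}$, put
\begin{equation}\label{E:G}
\Lambda=I-\gamma E_0+\frac{\gamma}{1-\gamma}E_1,\qquad G=O(S)^*\Lambda\,O(S).
\end{equation}

\begin{lemma}\label{L:margin}
If $\|\Theta'\|_\infty\le CN^4$, then the operator $G$ in \eqref{E:G} satisfies \eqref{E:margin}.
\end{lemma}

\begin{proof}
For $\zeta\in\T$, the function $(\Theta(\zeta)-\Theta(z))/(\zeta-z)$ is bounded by $\|\Theta'\|_\infty$. Since $\Theta(S)=0$, every unit vector $v$ satisfies
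\[
\|\Theta'\|_\infty^{-2}\le\|(\zeta-S)v\|^2\le2-2\Re(\bar\zeta\ip{Sv}{v}).
\]
So $w(S)\le1-cN^{-8}$.

Write $\Lambda=(1-\kappa/2)I+(\kappa/2)\Lambda'$. Then $\Lambda'=I-\alpha E_0+\beta E_1$, with $0\le\alpha\le2(\kappa-1)/\kappa^2\le1/2$ and $0\le\beta\le2(\kappa-1)/\kappa\le1$. Decompose $v=v_0+v_1+v_2$, where $v_0=E_0v$ and $v_1=E_1v$. Then
\[
|\ip{\Lambda'Sv}{v}|=|\ip{S(v_0+v_2)}{(1+\beta)v_1+v_2}|\le\tfrac12\|v_0\|^2+\tfrac12(1+\beta)^2\|v_1\|^2+\|v_2\|^2\le\ip{\Lambda'v}{v}.
\]
Since $\kappa<2$, these two estimates give \eqref{E:margin} for $\Lambda$. To obtain it for $G$, replace $v$ by $O(S)v$ and use $\|O(S)v\|^2\ge\kappa^{-1}\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:local}]
\emph{Case 1: $t$ does not satisfy \eqref{E:small}.} We make $x$ and $y$ concentrate on disjoint parts of the circle. The points of $Z\cap\Sigma$ in this case form a compact set, and by \eqref{E:real} the even function $|a_t/b_t|$ is nonconstant on $\T$. Choose $\zeta_1,\zeta_2\in\T$, and let $J_i$ be the union of a small closed arc about $\zeta_i$ and its negative. We can do this so that $a_tb_t\ne0$ on $J_1\cup J_2$ and $\min_{J_1}|a_t/b_t|>\max_{J_2}|a_t/b_t|$.

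Take an even continuous function supported in $J_1\cup J_2$, lying between $0$ and $|a_tb_t|^{-1/2}$, and equal to the latter at $\zeta_1$ and $\zeta_2$. By the Fej\'er--Riesz theorem, it is a uniform limit of moduli of even polynomials. So some even polynomial $r$ satisfies
\[
\sup_{\T\setminus J_1}|a_tr|<\max_\T|a_tr|,\qquad\max_{J_1}|b_tr|<\max_\T|b_tr| .
\]
These inequalities persist near $t$. By compactness, finitely many pairs $(r,J_1)$ suffice, with uniform gaps.

Put $u=r^N$ and $\Theta=z^{\ell+1+N\deg r}$. In \eqref{E:G} take $\gamma=0$, with $h=\kappa^{-1}$ on $J_1$ and $h=\kappa$ elsewhere. Then $\kappa^{-1}I\le G\le\kappa I$, and Lemma~\ref{L:margin} applies. Moreover,
\[
\ip{Gx}{x}\le\int h|a_tr|^{2N}dm\le(\kappa^{-1}+Ce^{-cN})\|x\|^2,
\]
and likewise $\ip{G^{-1}y}{y}\le\int h^{-1}|b_tr|^{2N}dm\le(\kappa^{-1}+Ce^{-cN})\|y\|^2$. Decreasing $c$ gives \eqref{E:approx}.

\smallskip
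\emph{Case 2: $t$ satisfies \eqref{E:small}.} Now $a_t$ and $a_{\bar t}$ have uniformly bounded logarithms on a fixed disk of radius greater than $1$. On $\T$ we have $p_t=z^\ell\,\overline{q_{\bar t}}$.

\emph{Choice of $h$ and $\gamma$.} For real $\xi$, let $H(\xi)\in(\kappa^{-1},\kappa)$ be the solution of
\[
H-\kappa^{-1}=e^\xi(H^{-1}-\kappa^{-1}).
\]
It increases with $\xi$, and $H(-\xi)=1/H(\xi)$. On $\T$ put $h=H(\xi_0+2N\log|a_{\bar t}/a_t|)$, with $\xi_0$ real. Let $O,O_1,O_2$ be the outer functions, positive at $0$, with
\[
|O|^2=h,\qquad|O_1|^2=h-\kappa^{-1},\qquad|O_2|^2=h^{-1}-\kappa^{-1}.
\]
They are even. The outer functions $Q_\infty:=q_tO_1$ and $q_{\bar t}O_2$ have proportional moduli, so they are proportional. Set
\[
\gamma_1=\frac{O_1(0)^2}{O(0)^2}=\exp\int\log\Bigl(1-\frac1{\kappa h}\Bigr)dm,\qquad\gamma_2=O_2(0)^2O(0)^2=\exp\int\log\Bigl(1-\frac h\kappa\Bigr)dm .
\]
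We have $\gamma_1\ge\gamma_2$ if $h\ge1$ everywhere, and $\gamma_1\le\gamma_2$ if $h\le1$ everywhere. So we can choose $|\xi_0|\le CN$ with $\gamma_1=\gamma_2=:\gamma$. The pointwise inequality
\[
\Bigl(1-\frac1{\kappa h}\Bigr)\Bigl(1-\frac h\kappa\Bigr)\le\Bigl(1-\frac1\kappa\Bigr)^2
\]
then gives $\gamma\le1-\kappa^{-1}$, as \eqref{E:G} requires.

\emph{Choice of $u$ and $\Theta$.} The function $H$ solves a quadratic equation with discriminant $\kappa^{-2}(e^\xi-1)^2+4e^\xi$, which vanishes only for negative $e^\xi$. So $H$ extends holomorphically to $|\Im\xi|<\pi$, where it omits $0$, $\kappa^{-1}$ and $\kappa$. As a function of $e^\xi$, the difference $H-\kappa^{-1}$ is holomorphic at $0$ with a simple zero. Together with $H(-\xi)=1/H(\xi)$, this shows that the logarithms of $H$, $H-\kappa^{-1}$ and $H^{-1}-\kappa^{-1}$ are $O(1+|\xi|)$ for $|\Im\xi|\le1$.

The function $\xi_0+2N\log|a_{\bar t}/a_t|$ extends holomorphically from $\T$ to an annulus of width $c/N$. There its modulus is at most $CN$, and its imaginary part is at most $1$ in absolute value. Consequently the $j$th Taylor coefficients of $\log O$, $\log O_1$ and $\log O_2$ are at most $CNe^{-cj/N}$ in modulus. After decreasing $c$, these logarithms and $\log Q_\infty$ are bounded by $CN^2$ on $|z|\le e^{c/N}$. Cauchy's estimates now give two facts. First, $|Q_\infty'/Q_\infty|\le CN^3$ on $\T$. Second, the Taylor remainders after degree $N^4$ of $Q_\infty$, $O/O_1$ and $1/(OO_2)$, and their first derivatives, are $O(e^{-cN^3})$ on $\overline\D$.

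Let $Q$ be the Taylor polynomial of $Q_\infty$ of order $N^4$. It is even. Since $|Q_\infty|\ge e^{-CN^2}$, for large $N$ we have
\begin{equation}\label{E:Q}
|Q_\infty/Q-1|\le e^{-N}\ \text{ on }\overline\D,\qquad|Q'/Q|\le CN^3\ \text{ on }\T .
\end{equation}
Put $u=1/Q$ and $\Theta(z)=z^{\ell+1}\overline{Q(1/\bar z)}/Q(z)$. Then $K_\Theta=u\mathcal P_\ell$, the Blaschke product $\Theta$ is divisible by $z^{N^4+2}$, and $\|\Theta'\|_\infty\le CN^4$. Define $G$ by \eqref{E:G}. Lemma~\ref{L:margin} gives \eqref{E:margin}.

\emph{The bounds for $G$.} Let $v\in K_\Theta$ and $v'=O(S)v$. Then $v$ is the projection of $v'/O$ onto $K_\Theta$, so
\[
\kappa^{-1}\|v\|^2\le\kappa^{-1}\|v'/O\|^2=\|v'\|^2-\|v'O_1/O\|^2\le\|v'\|^2-\gamma|v'(0)|^2\le\ip{Gv}{v}.
\]
Thus $G\ge\kappa^{-1}I$. For $x=q_t/Q$ we have $O_1x=Q_\infty/Q$. Since $\gamma/(1-\gamma)\le1$,
\[
\ip{Gx}{x}-\kappa^{-1}\|x\|^2\le\bigl(\|O_1x\|^2-|(O_1x)(0)|^2\bigr)+|\ip{Ox}{e_1}|^2 .
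\]
The first term on the right is at most $e^{-2N}$, by \eqref{E:Q}. For the second, \eqref{E:Q} gives $\|Ox-O/O_1\|\le Ce^{-N}\|x\|$, and $e_1$ is orthogonal to $\mathcal P_{N^4}$. Also $\|x\|\ge c$, because $|O_1|^2\le\kappa$. So the right side is at most $Ce^{-2N}\|x\|^2$, which proves the first half of \eqref{E:approx}.

For the remaining bounds we use the conjugation $\mathcal Jv=\Theta\,\overline{zv}$ on $K_\Theta$. It is an antilinear isometric involution, it interchanges $e_0$ and $e_1$, and $\mathcal Jg(S)\mathcal J=g(S)^*$ for $g\in H^\infty$; see \cite{GMR}. Hence
\[
\mathcal JG^{-1}\mathcal J=(1/O)(S)^*\Lambda\,(1/O)(S),\qquad\mathcal Jy=q_{\bar t}/Q .
\]
Here $O_2\,\mathcal Jy$ is a constant multiple of $Q_\infty/Q$. The preceding paragraph therefore applies with $(1/O,O_2,\gamma_2)$ in place of $(O,O_1,\gamma_1)$. It gives $G^{-1}\ge\kappa^{-1}I$ and the second half of \eqref{E:approx}.
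\end{proof}

\end{document}
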